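# Tight bounds on the cost of removing flexible constraints from the combined scalarizing method

Claude

*Autonomous unpublished manuscript*

## Abstract

The combined scalarizing method of Rastegar and Khorram adds slack and surplus variables to upper bounds on the $p$ objectives of a multiobjective problem. Its version without surplus variables already contains the weighted sum, $\epsilon$-constraint, hybrid and Benson methods and generates every efficient solution. We determine how far the general version can be reduced to such simpler ones, for general nonconvex problems with outcomes in a known box, accessed only through an exact solver. Fix a nondegenerate combined problem with $p\ge3$ objectives and $k$ flexible constraints. In the worst case, solving it to additive accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-\theta})$ subproblems with at most $\ell<k$ flexible constraints, where

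$$\theta=\max_{1\le m\le \min\{k-\ell,\;p-2\}}(p-1-m)\Big(\frac1{p-1}+\frac1{p-2}+\dots+\frac1{p-m}\Big).$$

The lower bound holds for adaptive randomized algorithms, and the upper bound is deterministic. For $k=p$ and $\ell=0$ the exponent is $p/\mathrm e+O(1)$, whereas the improved $\epsilon$-constraint method of Ehrgott and Ruzika needs the exponent $p-1$. For two objectives, six subproblems suffice at every accuracy. For three objectives, we construct a class of problems on which all subproblems without surplus variables are polynomially solvable, while one flexible constraint gives an NP-hard problem.

**Keywords:** Multiple objective programming, Scalarization method, Flexible constraints, Approximate solutions, Oracle complexity.

## 1 Introduction

Multiobjective optimization problems (MOPs) are usually solved through scalar optimization problems (SOPs) that weight the objectives, bound them, or do both [5]. Ehrgott and Ryan [8] allowed the bounds to be violated at a price, in order to obtain subproblems that are easier to solve in practice; see also [6]. Ehrgott and Ruzika [7] used slack and surplus variables in $p-1$ bounds to obtain conditions for proper efficiency. Rastegar and Khorram [15] placed a weight, a slack variable and a surplus variable on every one of the $p$ objectives. They also gave conditions under which an $\varepsilon$-optimal solution of this combined problem is approximately weakly efficient, efficient or properly efficient.

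Five earlier methods are identified in [15, Table 1] as cases of the *slack problem*, which is the combined problem without surplus variables. By [15, Theorem 4.4], every efficient solution is optimal for some slack problem. The surplus variables therefore produce no new efficient solutions. However, the parameters in that theorem depend on the solution sought. It is natural to try to improve the theorem to a reduction, which would solve a given combined problem by a few slack problems. We show exactly how far such an improvement can go.

The closest earlier results optimize an aggregation of the objectives by first approximating the whole nondominated set. The grid construction is due to Papadimitriou and Yannakakis [14], and it was used in this way by Mittal and Schulz [13] and Büsing et al. [2]. In our additive setting it takes $O(\varepsilon^{-(p-1)})$ subproblems. Oracle lower bounds for approximating the nondominated set appear in [4, 16], and the number of subproblems needed to enumerate it is studied in [3, 11]. The approximation quality attainable by a given type of scalarization is analysed in [1, 9, 10]. We know of no earlier bound below that of the grid, and no earlier lower bound, for solving a problem with flexible constraints by problems with rigid ones.

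We work with a black-box solver and a fixed nondegenerate combined problem, as defined in Section 2. For $p\ge3$, we prove that no number of slack problems independent of $\varepsilon$ can replace even one flexible constraint. More generally, subproblems with $k-1$ flexible constraints cannot replace $k$ of them at bounded cost. We find the order of the cost in every case, with no logarithmic gap, for both adaptive and nonadaptive algorithms. It is far below that of the grid. For three objectives, the adaptive cost is $\Theta(\varepsilon^{-1/2})$ instead of $\varepsilon^{-2}$.

Two standard devices enter the proofs: averaging over hidden instances, as in Yao [17], and a Whitney-type dyadic decomposition. The exponent comes from balancing the distances to the different flexible bounds, each of which has its own scale.

Section 2 contains the model and the definition of the exponent. The lower bound is proved in Section 3 and the matching upper bound in Section 4. Section 5 treats three special cases, and Section 6 summarizes the results.

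## 2 Preliminaries and basic definitions

We consider the MOP

$$\min_{x\in X}\ f(x)=(f_1(x),\dots,f_p(x)). \tag{2.1}$$

The outcome set $Y=f(X)$ is nonempty, compact and contained in a known box. No convexity is assumed. Vector inequalities are componentwise, and $e_i$ is the $i$th unit vector. The combined problem of [15] is

$$\begin{aligned}\min\ &\sum_{i=1}^p\lambda_if_i(x)-\sum_{i=1}^p\gamma_is_i^++\sum_{i=1}^p\mu_is_i^-\\ \text{s.t. }&f_i(x)+s_i^+-s_i^-\le u_i,\quad 1\le i\le p,\\ &x\in X,\quad s^+,s^-\ge0,\end{aligned}\tag{2.2}$$

with nonnegative weights. We allow any surplus variable $s_i^-$ to be deleted, which we record as $\mu_i=\infty$. We assume $\gamma\le\mu$, since otherwise the problem is unbounded whenever it is feasible.

Put $a=\lambda+\gamma$ and $b=\lambda+\mu$. Minimizing over $s^+$ and $s^-$ shows that, up to an additive constant, SOP (2.2) minimizes $\chi(f(x))$, where

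$$\chi(y)=\sum_{i=1}^p\chi_i(y_i),\qquad \chi_i(t)=\begin{cases}a_i(t-u_i),&t\le u_i,\\ b_i(t-u_i),&t>u_i.\end{cases}\tag{2.3}$$

Every function of this form with $0\le a_i\le b_i\le\infty$ and $a_i<\infty$ arises in this way. We identify the SOP with $\chi$.

**Definition 2.1.** The $i$th constraint is *rigid* if $b_i=\infty$, *flexible* if $a_i<b_i<\infty$, and *void* if $a_i=b_i$. The *order* of the SOP is its number of flexible constraints.

A void constraint is equivalent to a rigid one whose bound is at the top of the box. The SOPs of order $0$ are thus the problems $\min\{w\cdot y: y\in Y,\ y\le u\}$ with $w\ge0$. These are the slack problems [15, (4.1)].

**Definition 2.2.** SOP (2.2) is *nondegenerate* if $0<b_i<\infty$ for all $i$, and each flexible bound $u_i$ lies in the interior of the $i$th side of the box.

Fix a nondegenerate SOP of order $k\ge1$, called the *target*, and number its flexible constraints first. The bound of a void constraint can be moved to the interior of its side. The substitution $z_i=b_i(y_i-u_i)$ then turns the target into the minimization of

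$$\varphi(z)=\sum_{i=1}^p\varphi_i(z_i),\qquad \varphi_i(t)=\max\{t,\rho_it\},\tag{2.4}$$

where $0\le\rho_i<1$ for $i\le k$ and $\rho_i=1$ for $i>k$. Each $\varphi_i$ is nondecreasing and $1$-Lipschitz.

The substitution preserves the type of each constraint of every SOP. The new box lies between two cubes centred at the origin, and $\varphi$ is positively homogeneous. Hence, at the price of constant factors, we may take the box to be $[-1,1]^p$. All implied constants depend only on the target and the box.

**Definition 2.3.** An *algorithm* knows $\varphi$ and $\varepsilon$, and learns about MOP (2.1) only by submitting SOPs to a solver. The solver returns an optimal solution with its outcome, or reports infeasibility. The algorithm must output an $x\in X$ with

$$\varphi(f(x))\le\min_{z\in Y}\varphi(z)+\varepsilon,$$

whichever optimal solutions the solver returns. A randomized algorithm must succeed with probability at least $1/2$ on every instance.

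Let $T_\ell(\varepsilon)$ be the least $T$ for which some algorithm does this with at most $T$ SOPs of order at most $\ell$. Let $T_\ell^{\rm na}(\varepsilon)$ be the same quantity for *nonadaptive* algorithms, which choose all SOPs in advance.

For integers $d\ge2$ and $\kappa\ge1$, define

$$\sigma_m=\sum_{j=0}^{m-1}\frac1{d-j},\qquad \theta(d,\kappa)=\max_{1\le m\le\min\{\kappa,\,d-1\}}(d-m)\sigma_m. \tag{2.5}$$

**Lemma 2.4.** *Let $m$ be the largest integer with $1\le m\le\min\{\kappa,d-1\}$ and $\sigma_m<1$. Then $\theta(d,\kappa)=(d-m)\sigma_m$. If $m<\kappa$, then $\sigma_{m+1}>1$. Moreover, $\theta(d,\kappa)=d/\mathrm e+O(1)$ for $\kappa\ge d-1$, with an absolute constant.*

**Proof.** We have $\sigma_1<1<\sigma_d$. The first claim follows from the identity

$$(d-j-1)\sigma_{j+1}-(d-j)\sigma_j=1-\sigma_{j+1}.$$

If $m<\kappa$, then $\sigma_{m+1}\ge1$. Equality is excluded by Kürschák's classical argument. Among two or more consecutive positive integers, exactly one is divisible by the highest power of $2$ that occurs, so the sum of their reciprocals is not an integer.

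Finally, for $1\le r\le d-1$, comparison with integrals gives

$$r\ln(d/r)-1\le r\sigma_{d-r}\le r\ln(d/r).$$

The maximum of $r\ln(d/r)$ over these integers is $d/\mathrm e+O(1)$. $\square$

## 3 A lower bound for the general scalarized problem

In this section the outcomes are integer points of $B_n=[-n,n]^p$, and the required accuracy is $1/2$. Dividing by $n=\lfloor1/(2\varepsilon)\rfloor$ gives the bounds for accuracy $\varepsilon$. In each submitted SOP, we replace every void constraint by a rigid one with $u_i=n$.

Choose an integer $q\ge1$ such that

$$q-\rho_i(q+1)\ge1\qquad(i\le k).\tag{3.1}$$

Put $\tau=1/(4p(q+1))$, assume $n\ge4(q+1)$, and define

$$G=\mathbb Z^p\cap[0,p\tau n]^p,\qquad Z_c=\{z\in\mathbb Z^p\cap B_n:\varphi(z)\ge c+1\}.$$

For $h\in G$, consider the MOP with $f$ the identity and feasible set

$$Y_h=Z_{\varphi(h)}\cup\{h\}.$$

The only $1/2$-optimal solution of the target on $Y_h$ is $h$. The set $Z_{\varphi(h)}$ is nonempty, since it contains $(n,\dots,n)$.

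**Definition 3.1.** An SOP $\chi$ *exposes* $h\in G$ if $\chi(h)<\chi(z)$ for all $z\in Z_{\varphi(h)}$.

An exposed point has $\chi(h)<\infty$. If $\chi$ does not expose $h$, then every valid answer of the solver for $Z_{\varphi(h)}$ is also valid for $Y_h$.

The next lemma shows that an exposed point can be far below one of the first $k$ bounds only if it is close to all the other bounds.

**Lemma 3.2.** *Let $\chi$ expose $h\in G$. Suppose $i\le k$ and $h_i<u_i-q-1$. Then, for every $j\ne i$,*

$$u_j-q(h_i+1)\le h_j\le u_j+q.$$

**Proof.** Put

$$g=qe_j-(q+1)e_i,\qquad s=h_i+1,\qquad z'=h-g,\qquad z''=h+sg.$$

Since $(q+1)s\le n/2$, both $z'$ and $z''$ are integer points of $B_n$. As $h_i\ge0$ and $\varphi_j$ is $1$-Lipschitz,

$$\varphi(z')-\varphi(h)\ge(q+1)-q=1.$$

As $h_j\ge0$ and $\varphi_i(t)\ge\rho_it$, inequality (3.1) gives

$$\varphi(z'')-\varphi(h)\ge sq+\rho_i\big(h_i-s(q+1)\big)-h_i\ge s-h_i=1.$$

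Thus $z',z''\in Z_{\varphi(h)}$.

Along the segment $[z',z'']$, which contains $h$, the $i$th coordinate is at most $h_i+q+1<u_i$. So $\chi_i$ is finite and affine there. Suppose that $u_j\notin[h_j-q,\,h_j+qs]$. Since $\chi_j(h_j)$ is finite, $\chi_j$ is then finite and affine on this interval. The remaining coordinates are constant, so $\chi$ is affine on the segment. It follows that $\min\{\chi(z'),\chi(z'')\}\le\chi(h)$, a contradiction. $\square$

We now choose the points to be hidden. Let $d\in\{p-1,p\}$ and $0\le m\le d-1$, and put

$$n_i=n^{(d-m)/(d-i+1)}\quad(i\le m),\qquad n_i=n\quad(i>m).$$

Let $H$ be the set of integer points $h$ with $0\le h_i\le\tau n_i$ for $i\le d$. If $d=p-1$, we fix the last coordinate by requiring $\sum_{i=1}^p h_i=\lfloor p\tau n\rfloor$.

In both cases $H\subseteq G$, any $d$ coordinates determine a point of $H$, and

$$|H|\ge\tau^d\prod_{i=1}^dn_i=\tau^d\,n^{(d-m)\sigma_m}\,n^{d-m}.\tag{3.2}$$

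**Lemma 3.3.** *If $1\le m\le\min\{k-\ell,d-1\}$, then an SOP of order at most $\ell$ exposes $O(n^{d-m})$ points of $H$, uniformly in its parameters.*

**Proof.** At least $m$ of the first $k$ constraints are rigid. Fix a set $J$ of $m$ such indices. We count the exposed points in two cases.

*Case 1: $h_j>u_j+q$ for some $j$.* Since $\chi(h)<\infty$, we have $j\notin J$, and $h_i\le u_i$ for $i\in J$. Lemma 3.2 forces $h_i\ge u_i-q-1$ for every $i\in J$. Each of these $m$ coordinates therefore has $O(1)$ possible values. Another $d-m$ coordinates determine $h$, and each has $O(n)$ values.

*Case 2: $h_j\le u_j+q$ for all $j$.* Let $i$ be the least index in $\{1,\dots,m\}$ with $h_i<u_i-q-1$, and put $i=m+1$ if there is none. Each of $h_1,\dots,h_{i-1}$ has $O(1)$ values. If $i=m+1$, this leaves $O(n^{d-m})$ points.

If $i\le m$, then $0\le h_i\le\tau n_i$, and Lemma 3.2 confines each of $h_{i+1},\dots,h_d$ to a fixed interval of length $O(n_i)$. This leaves

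$$O(n_i^{\,d-i+1})=O(n^{d-m})$$

points. Summing over the $m+1$ values of $i$ completes the proof. $\square$

**Theorem 3.4.** *Let $0\le\ell<k\le p$. The following bounds hold for randomized algorithms, even on MOPs with finitely many feasible points.*

*(i) If $p\ge3$, then $T_\ell(\varepsilon)=\Omega\big(\varepsilon^{-\theta(p-1,\,k-\ell)}\big)$.*

*(ii) If $p\ge2$, then $T^{\rm na}_\ell(\varepsilon)=\Omega\big(\varepsilon^{-\theta(p,\,k-\ell)}\big)$.*

**Proof.** Take $d=p-1$ in (i) and $d=p$ in (ii). Let $m$ attain the maximum $\theta=\theta(d,k-\ell)$ in (2.5), and choose $h\in H$ uniformly at random.

For each level $c$ and each SOP, fix a valid answer for $Z_c$. On $Y_h$, let the solver return $h$ if the SOP exposes $h$, and give the fixed answer for $Z_{\varphi(h)}$ otherwise. Consider an algorithm that makes at most $T$ calls, and fix its random choices.

(i) All points of $H$ have the same value $c$ of $\varphi$. Run the algorithm on $Z_c$. If none of the SOPs in this run exposes $h$, then the run on $Y_h$ is identical. By Lemma 3.3, the algorithm thus succeeds for at most $O(Tn^{d-m})+1$ points $h$. The last term accounts for the output of the run on $Z_c$.

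(ii) The $T$ SOPs are fixed, and together they expose $O(Tn^{d-m})$ points. For any other $h$, the answers and hence the output depend only on $\varphi(h)$. This value is an integer in $[0,n]$. So the algorithm succeeds for at most $n+1=O(n^{d-m})$ further points.

In both cases, (3.2) bounds the probability of success by $O((T+1)n^{-\theta})$. The bound persists after averaging over the random choices of the algorithm. Hence $T=\Omega(n^\theta)$. $\square$

**Remark 3.5.** The bound in (i) also applies to verification. A list of solved SOPs can certify that a given point of $Z_c$ is $1/2$-optimal only if it exposes every point of $H$. Thus, checking the $\varepsilon$-optimality hypothesis used in [15, Section 6] requires the same number of calls in the worst case.

## 4 A matching upper bound

In this section $n$ is a power of $2$, and the outcomes are arbitrary points of $B_n$. Put $\kappa=k-\ell\ge1$.

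**Definition 4.1.** An SOP $\chi$ *captures* $h\in B_n$ if $\chi(h)<\infty$ and

$$\chi(z)\le\chi(h)\quad\Longrightarrow\quad\varphi(z)\le\varphi(h)+p.$$

If $\chi$ captures an optimal outcome of the target, every optimal solution of $\chi$ is $p$-optimal for the target. We therefore look for a small family of SOPs that captures every candidate point.

For $h\in B_n$, let $P=\{i\le k:h_i>0\}$. List $P$ as $i_1,\dots,i_r$ in nondecreasing order of $h_i$, breaking ties by index. List the remaining indices, in their natural order, as $i_{r+1},\dots,i_p$. For $t\le r$, let $R_t$ be the least power of $2$ that is at least $\max\{1,h_{i_t}\}$. For $t>r$, put $R_t=n$. Then

$$1\le R_1\le\dots\le R_p\le n,\qquad |h_{i_t}|\le R_t.$$

The *type* of $h$ is $(i_1,\dots,i_r;R_1,\dots,R_p)$.

We associate two kinds of SOP with $h$. In both, the smallest positive coordinates are controlled by accurate rigid bounds.

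**The problems $U_j(h)$.** For $0\le j\le\min\{r,p-1\}$, put $S=\{i_1,\dots,i_j\}$ and $L=R_{j+1}/(2p)$. The problem $U_j(h)$ minimizes $w\cdot z$ subject to $z\le u$, where

$$(w_i,u_i)=\begin{cases}(0,\ \lceil h_i\rceil),&i\in S,\\ (1,\ L\lceil h_i/L\rceil),&i\in P\setminus S,\\ (\rho_i,\ L\lceil h_i/L\rceil),&i\notin P,\ \rho_i>0,\\ (0,\ 0),&i\notin P,\ \rho_i=0.\end{cases}$$

It has order $0$.

**The problem $V(h)$.** Put $j=\min\{r,\kappa\}$ and $S=\{i_1,\dots,i_j\}$. The problem $V(h)$ minimizes $\sum_{i\notin S}\varphi_i(z_i)$ subject to

$$z_i\le\lceil h_i\rceil\quad(i\in S),\qquad z_i\le0\quad(i\le k,\ i\notin P).$$

On this feasible set, $\varphi_i$ is linear for $i\notin P$. Hence $V(h)$ is an SOP of the form (2.3), of order $r-j\le\ell$.

**Lemma 4.2.** *Each of $U_j(h)$ and $V(h)$ captures $h$.*

**Proof.** The point $h$ is feasible for both problems. For $V(h)$, each coordinate in $S$ can raise $\varphi$ by at most $1$, and the other coordinates are evaluated exactly. The claim follows.

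For $U_j(h)$, let $z\le u$ and $w\cdot z\le w\cdot h$. For $i\notin P$, we have $\varphi_i(t)=w_it$ whenever $t\le u_i$. Also, $\varphi_i(z_i)-\varphi_i(h_i)$ is at most $1$ for $i\in S$ and at most $L$ for $i\notin S$.

*Case 1: $z_i\ge0$ for all $i\in P\setminus S$.* Then

$$\varphi(z)-\varphi(h)\le j+w\cdot(z-h)\le j.$$

*Case 2: $z_i<0$ for some $i\in P\setminus S$.* This coordinate lowers $\varphi$ by at least $h_i$, so

$$\varphi(z)-\varphi(h)\le j+pL-h_i=j+R_{j+1}/2-h_i.$$

Either $R_{j+1}=1$ or $h_i>R_{j+1}/2$. The right-hand side is therefore at most $j+1/2\le p$. $\square$

We treat two sets of candidate points at the same time:

$$D=B_n\ \text{ with } d=p,\qquad\text{or}\qquad D=\{h\in B_n:c-2p\le\varphi(h)\le c\}\ \text{ with } d=p-1.\tag{4.1}$$

We assume $d\ge2$. All estimates are uniform in $c$. For a given type, define

$$A_j=R_{j+1}^{-(d-j)}\prod_{t=1}^dR_t=\prod_{t=1}^{j}R_t\prod_{t=j+1}^d\frac{R_t}{R_{j+1}},\qquad0\le j\le d-1.$$

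**Lemma 4.3.** *(i) For each $0\le j\le d-1$, the points of $D$ of a given type can be captured by $O(A_j)$ SOPs of order $0$.*

*(ii) They can also be captured by at most $\prod_{t\le\kappa}R_t$ SOPs of order at most $\ell$.*

*(iii) Only $O(1)$ types occurring in $D$ share a given tuple $(R_1,\dots,R_d)$.*

**Proof.** (i) If $j>r$, then $A_j\ge A_r$, so we may assume $j\le r$. We count the distinct problems $U_j(h)$. The vector $w$ is fixed by the type and by $j$. The bound $u_{i_t}$ has at most $R_t$ values for $t\le j$, and $O(R_t/R_{j+1})$ values for $t>j$. This proves the claim for $d=p$.

For $d=p-1$, it remains to show that the other bounds leave $O(1)$ values for $u_i$, where $i=i_p$. Note that $i\notin S$. If $w_i=0$, then $u_i=0$.

Otherwise, the other bounds determine $\sum_{i'\ne i}\varphi_{i'}(h_{i'})$ up to an error $O(\max\{1,L\})$. Membership in $D$ determines $\varphi(h)$ up to $2p$. Since $L\ge1/(2p)$, the number $\varphi_i(h_i)=w_ih_i$ is determined up to $O(L)$. The weight $w_i$ is $1$ or a fixed positive $\rho_i$. So $u_i=L\lceil h_i/L\rceil$ has $O(1)$ values.

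(ii) Given the type, $V(h)$ depends only on the integers $\lceil h_{i_t}\rceil\in\{1,\dots,R_t\}$ with $t\le\min\{r,\kappa\}$.

(iii) There are $O(1)$ lists $(i_1,\dots,i_r)$. It remains to count the values of $R_p$ when $d=p-1$. If $r<p$, then $R_p=n$. If $r=p$, then $\varphi(h)=\sum_ih_i$ and $h_{i_p}$ is the largest coordinate. Hence

$$\max\{1,(c-2p)/p\}\le\max\{1,h_{i_p}\}\le\max\{1,c\}.$$

The two ends have ratio at most $4p$, so $R_p$ has $O(1)$ values. $\square$

The next lemma adds up these counts. The strict inequality in Lemma 2.4 is what prevents a logarithmic loss.

**Lemma 4.4.** *Each set $D$ in (4.1) can be captured by $O(n^{\theta(d,\kappa)})$ SOPs of order at most $\ell$, chosen without knowledge of $Y$.*

**Proof.** Let $m$ be as in Lemma 2.4. Put $M_j=A_j$ for $j<m$, and put

$$M_m=F\prod_{t\le m}R_t,\qquad F=\begin{cases}\prod_{t=m+1}^d(R_t/R_{m+1}),&m<\kappa,\\ 1,&m=\kappa.\end{cases}$$

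Thus $M_m$ equals $A_m$ in the first case, and the bound of Lemma 4.3(ii) in the second. By Lemma 4.3, it suffices to prove

$$\sum_{R_1,\dots,R_d}\ \min_{0\le j\le m}M_j=O(n^{\theta(d,\kappa)}),\tag{4.2}$$

where each $R_t$ ranges over the powers of $2$ in $[1,n]$.

Define $\pi_j=1/(d-j)$ for $j<m$, and $\pi_m=1-\sigma_m$. These numbers are positive and sum to $1$. In the corresponding geometric mean, the variables $R_1,\dots,R_m$ cancel:

$$\Gamma:=\prod_{j=0}^mM_j^{\pi_j}=F^{1-\sigma_m}\prod_{t=m+1}^dR_t^{\sigma_m}=\prod_{t=m+1}^dR_t^{\beta_t}.$$

Since $F$ is homogeneous of degree $0$,

$$\sum_{t=m+1}^d\beta_t=(d-m)\sigma_m=\theta(d,\kappa).$$

All the exponents $\beta_t$ are positive. If $m=\kappa$, they equal $\sigma_m$. If $m<\kappa$, then $\beta_t=1$ for $t>m+1$, and Lemma 2.4 gives

$$\beta_{m+1}=1-(d-m)(1-\sigma_m)=(d-m)(\sigma_{m+1}-1)>0.$$

Now fix $R_{m+1},\dots,R_d$. For $j<m$, the number

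$$\omega_j=\log_2\frac{M_j}{M_m}=\log_2\Big(R_{j+1}^{-(d-j)}F^{-1}\prod_{t=m+1}^dR_t\Big)$$

is an integer and determines $R_{j+1}$. So the map $(R_1,\dots,R_m)\mapsto\omega\in\mathbb Z^m$ is injective. With $\pi_*=\min_j\pi_j$, we have

$$\frac{\Gamma}{\min_jM_j}\ge\Big(\frac{\max_jM_j}{\min_jM_j}\Big)^{\pi_*}\ge2^{\pi_*\|\omega\|_\infty}.$$

The sum of $\min_jM_j$ over $R_1,\dots,R_m$ is therefore at most

$$\Gamma\sum_{\omega\in\mathbb Z^m}2^{-\pi_*\|\omega\|_\infty}=O(\Gamma).$$

Summing $\Gamma$ over $R_{m+1},\dots,R_d$ gives a product of geometric series, of size $O(n^{\sum_t\beta_t})$. This proves (4.2). $\square$

**Theorem 4.5.** *Let the target be nondegenerate of order $k$, and let $0\le\ell<k\le p$. As $\varepsilon\to0$,*

$$T_\ell(\varepsilon)=\Theta\big(\varepsilon^{-\theta(p-1,\,k-\ell)}\big)\quad(p\ge3),\qquad T_\ell^{\rm na}(\varepsilon)=\Theta\big(\varepsilon^{-\theta(p,\,k-\ell)}\big)\quad(p\ge2).$$

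*Both upper bounds are attained by deterministic algorithms.*

**Proof.** The lower bounds are Theorem 3.4. For the upper bounds, let $Y\subseteq[-1,1]^p$, let $y^*$ be an optimal outcome of the target, and let $\bar n$ be the least power of $2$ with $\bar n\ge p/\varepsilon$.

The nonadaptive algorithm multiplies the outcomes by $\bar n$, solves the SOPs of Lemma 4.4 for $D=B_{\bar n}$, and keeps the best answer. One of these SOPs captures $\bar ny^*$, so the error is at most $p/\bar n\le\varepsilon$.

The adaptive algorithm works in stages $n=1,2,4,\dots,\bar n$. At the start of stage $n$, it has an outcome $y$ with

$$\varphi(y)\le\varphi(y^*)+2p/n.$$

For $n=1$ any feasible outcome will do, and one call provides it. After scaling by $n$, the point $ny^*$ belongs to the second set in (4.1), with $c=n\varphi(y)$. Solving the SOPs of Lemma 4.4 for this set gives an outcome with error at most $p/n$, as the next stage requires.

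Stage $n$ uses $O(n^{\theta(p-1,\kappa)})$ calls. The exponent is positive, so the total is $O(\bar n^{\theta(p-1,\kappa)})$. $\square$

**Remark 4.6.** Taking $\ell=k-1$ and $p\ge3$ gives the exponent $(p-2)/(p-1)$. So each additional flexible constraint strictly increases the power of the method. The case $\lambda=\gamma=0$, $\mu>0$ of the theorem is weighted goal programming with the overshoots of the goals penalized.

## 5 Some special cases

### 5.1 The improved $\epsilon$-constraint method

The subproblems of Ehrgott and Ruzika [7] are the cases of SOP (2.2) with $\lambda=e_j$ and $\gamma_j=\mu_j=0$ for some $j$. They may have $p-1$ flexible constraints, but the $j$th constraint is void. The next theorem measures what is gained in [15] by allowing a constraint on that objective as well.

**Theorem 5.1.** *Let the target be nondegenerate with $k=p\ge2$. If every submitted SOP must have at least one void constraint, then $\Theta(\varepsilon^{-(p-1)})$ calls are necessary and sufficient. The lower bound holds for adaptive randomized algorithms.*

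**Proof.** For the upper bound, minimize $z_p$ subject to $z_i\le u_i$ for $i<p$, with $u$ ranging over a grid of mesh $\varepsilon/p$. Rounding the first $p-1$ coordinates of an optimal outcome upwards gives a subproblem whose solution has error at most $\varepsilon$.

For the lower bound, use the set $H$ of Section 3 with $d=p-1$ and $m=0$. Then $|H|\ge(\tau n)^{p-1}$. Let $\chi$ expose $h\in H$, and let its $j$th constraint be void, so that we may take $u_j=n$.

We have $h_j<u_j-q-1$ and $j\le k$. Lemma 3.2, applied with $j$ as the distinguished index, gives $h_i\le u_i+q$ for all $i\ne j$. If $h_i<u_i-q-1$ for some $i\ne j$, the same lemma gives $h_j+q(h_i+1)\ge n$. This is impossible for $h\in G$.

Hence each of the $p-1$ coordinates $h_i$ with $i\ne j$ has $O(1)$ values, and $\chi$ exposes $O(1)$ points of $H$. The argument of Theorem 3.4(i) now gives $\Omega(n^{p-1})$ calls. $\square$

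**Remark 5.2.** For such a target, the $p-1$ flexible constraints of [7] give no better order than the ordinary $\epsilon$-constraint grid. For $p\ge3$, allowing a rigid bound on the remaining objective lowers the exponent from $p-1$ to $(p-2)/(p-1)$, by Remark 4.6.

### 5.2 Problems with two objectives

The restriction $p\ge3$ in the adaptive bound is necessary.

**Theorem 5.3.** *If $p=2$, then $T_0(\varepsilon)\le6$ for every $\varepsilon>0$.*

**Proof.** Write $i'=3-i$. For $i=1,2$, minimize $z_{i'}$ subject to $z_i\le0$. Let $y^i$ be the outcome returned and $g_i$ the optimal value, with $g_i=\infty$ if the problem is infeasible.

For each of the four sets $P\subseteq\{1,2\}$, solve the order $0$ problem

$$\min\Big\{\sum_{i\in P}z_i+\sum_{i\notin P}\rho_iz_i:\ z\in Y,\ \ z_i\le0\ (i\notin P),\ \ z_{i'}\le g_i-\varepsilon\ (i\in P)\Big\}.$$

By the definition of $g_i$, every feasible outcome of this problem has $z_i>0$ for $i\in P$. Its objective therefore equals $\varphi$ on its feasible set.

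Let $h$ be optimal for the target, and take $P=\{i:h_i>0\}$. If $h$ is feasible for the corresponding problem, that problem returns an optimal solution of the target. Otherwise $h_{i'}>g_i-\varepsilon$ for some $i\in P$. Then $y^i_i<h_i$ and $y^i_{i'}<h_{i'}+\varepsilon$, so $\varphi(y^i)\le\varphi(h)+\varepsilon$. $\square$

For integer outcomes and rational parameters, an $\varepsilon$ of polynomial encoding length gives an exact solution. For biobjective problems with integer outcomes of polynomial length, a polynomial algorithm for all slack problems thus yields one for the target.

### 5.3 Problems with three objectives

With three objectives, the last implication fails unless P = NP. Consider the following case of the problem with flexible constraints [15, (5.1)]:

$$\min\{f_2(x)+f_3(x)+s:\ f_1(x)-s\le0,\ s\ge0,\ x\in X\}.\tag{5.1}$$

Here $\varphi(z)=\max\{z_1,0\}+z_2+z_3$.

**Theorem 5.4.** *There is a class of triobjective problems with integer outcomes and polynomial-time feasibility tests such that:*

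*(i) every SOP of order $0$ with rational parameters can be solved exactly in polynomial time;*

*(ii) finding a $1/2$-optimal solution of SOP (5.1) is NP-hard.*

**Proof.** An instance is given by a Boolean formula $\Psi$ in $v$ variables. Put $N=2^v$, and identify the truth assignments with the integers $0\le t<N$. Define

$$h^t=\big(2t,\ 2Nt,\ -(2N+2)t\big),\qquad Z=\{z\in\mathbb Z^3\cap[-2N^2,2N^2]^3:\varphi(z)\ge1\}.$$

Let $f$ be the identity on

$$X=Z\cup\{h^t:t\text{ satisfies }\Psi\}.$$

Membership in $X$ can be tested in polynomial time. Since $\varphi(h^t)=0$, the optimal value of SOP (5.1) is $0$ if $\Psi$ is satisfiable and $1$ otherwise. This proves (ii).

For (i), consider $\min\{w\cdot z:z\in X,\ z\le u\}$. The inequality $\varphi(z)\ge1$ holds exactly when $z_2+z_3\ge1$ or $z_1+z_2+z_3\ge1$. Minimizing over $Z$ therefore amounts to two integer linear programs in three variables. These are polynomially solvable, because the number of variables is fixed [12].

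If no $h^t$ satisfies $h^t\le u$, we are done. Otherwise, let $t^*<N$ be the largest index with $h^{t^*}\le u$, whether or not it satisfies $\Psi$. It is found from three linear inequalities in $t$.

Suppose $t<t^*$ and $h^t\le u$. Then $u_1\ge2t+2$ and $u_2\ge2N(t+1)$. Consequently, the points

$$z'=h^t+(2,-1,0),\qquad z''=h^t+(2t+1)(-2,1,0)$$

both satisfy $z\le u$. They lie in $[-2N^2,2N^2]^3$ and have $\varphi(z')=\varphi(z'')=1$, so they belong to $Z$. As $h^t$ lies between them, one of them has weighted sum at most $w\cdot h^t$.

Thus $h^{t^*}$ is the only point that can improve on the optimum over $Z$. A single evaluation of $\Psi$ decides whether it is feasible. $\square$

**Remark 5.5.** This class is constructed for the purpose, and it does not conflict with the computational benefits reported in [8]. It shows that making a constraint flexible can turn a polynomially solvable scalarization into an NP-hard one.

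## 6 Conclusion

The slack problem of [15] generates every efficient solution, but for three or more objectives no bounded number of slack problems can replace the combined problem. For a fixed nondegenerate target and a black-box solver, we have determined the worst-case order of the number needed. We have done the same when the subproblems may keep some of the flexible constraints.

The results are collected in Table 1, and some values of the exponent are listed in Table 2. The constants in our bounds depend on $p$ and on the target, and we have not optimized them. We also leave open whether structured MOPs, such as network problems, admit cheaper reductions.

**Table 1: Number of subproblems needed for a nondegenerate target of order $k$**

| Subproblems | Conditions | Number of calls | Reference |
|---|---|---|---|
| Order at most $\ell$, adaptive | $p\ge3$, $\ell<k$ | $\Theta(\varepsilon^{-\theta(p-1,k-\ell)})$ | Theorem 4.5 |
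| Order at most $\ell$, nonadaptive | $p\ge2$, $\ell<k$ | $\Theta(\varepsilon^{-\theta(p,k-\ell)})$ | Theorem 4.5 |
| At least one void constraint | $k=p\ge2$ | $\Theta(\varepsilon^{-(p-1)})$ | Theorem 5.1 |
| Order $0$, adaptive | $p=2$ | at most $6$ | Theorem 5.3 |

**Table 2: The adaptive exponent $\theta(p-1,k-\ell)$ and the exponent of the grid**

| $p$ | $k-\ell=1$ | $k-\ell=2$ | $k-\ell=3$ | $k-\ell\ge4$ | Grid |
|---|---|---|---|---|---|
| 3 | 1/2 | 1/2 | 1/2 | n/a | 2 |
| 4 | 2/3 | 5/6 | 5/6 | 5/6 | 3 |
| 5 | 3/4 | 7/6 | 7/6 | 7/6 | 4 |
| 6 | 4/5 | 27/20 | 47/30 | 47/30 | 5 |
| 7 | 5/6 | 22/15 | 37/20 | 19/10 | 6 |
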